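\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\ri}{\mathrm{i}}
\newcommand{\br}{\boldsymbol r}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A fast multipole method for 3-D Laplace equation in layered media
with evaluation cost independent of the layers and the contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a fast multipole method (FMM) for the 3-D Laplace equation in a medium whose permittivity is any measurable function of the height that lies between two positive constants. After a setup that does not involve the charge strengths, the potentials of $N$ arbitrarily placed charges are evaluated in $CNp^2$ operations, where $p$ is the truncation number. The error in each pair interaction is at most $Ce^{-cp}$ times the Coulomb interaction formed with the effective permittivities at the two charges. The constants $C$ and $c$ are absolute, so they do not depend on the number of layers, their thicknesses or the contrast. For $L$ interfaces the setup is linear in $L$ and $N$, up to factors polynomial in $p$ and in the logarithms of the contrast and of the spread of the points. The method uses one tree, whose boxes are adapted to the medium, and $(p+1)^2$ solid harmonics that satisfy all the transmission conditions. We also prove that, in each fixed medium, the expansion of the Green's function in these harmonics converges in Euclidean balls at the free space rate, whatever interfaces cross the ball. Operation counts refer to exact arithmetic.
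\end{abstract}

\section{Introduction}

Capacitance extraction for interconnects and conduction problems in a stratified earth both lead to the equation $-\nabla\cdot(\eps(z)\nabla\Phi)=f$. An integral equation built on the Green's function of the layered medium needs no unknowns on the interfaces, but each step of its iterative solution is an $N$-body sum with that kernel. In free space the fast multipole method (FMM) computes such a sum to accuracy $e^{-cp}$ in $O(Np^2)$ operations, when the leaf boxes hold about $p^2$ charges (cf.\ \cite{GR87,GR97}). We ask whether the same is possible in every layered medium, including media with many thin layers, graded profiles or nearly conducting sheets.

Earlier methods replace the kernel by image charges (cf.\ \cite{Chow,JMM}) or put the reflections into the translation operators (cf.\ \cite{PC}). The work closest to ours is that of Wang, Zhang and Cai \cite{WZC}. For each pair of layers they split the reaction field into four components and run an FMM for each component on equivalent polarization sources. With $L$ interfaces there are $4L^2$ such runs, and every charge is a source in at least $2L$ of them, so the work is at least of order $LNp^2$. The same authors proved exponential convergence in \cite{WZC2}, using bounds on the reaction densities that depend on the medium.

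Low rank approximations are also known for general bounded measurable coefficients (cf.\ \cite{BH,Borm}). Hauck, Ma and Peterseim \cite{HMP} recently showed that, in three dimensions, $O(\kappa\log^2(1/\delta))$ functions approximate the local solutions on a cube to accuracy $\delta$ in energy, where $\kappa$ is the contrast. Estimates that are robust in $\kappa$ have been obtained in specially chosen norms or under conditions on the geometry (cf.\ \cite{Beb,Li}). For pointwise approximation on cubes no uniform rank bound exists, even in layered media; see Proposition \ref{prop:cubes}.

In this paper we answer the question affirmatively. Theorem \ref{thm:main} gives an FMM that, after a setup, costs $CNp^2$ operations for each set of charge strengths. Its error in each pair interaction is at most $Ce^{-cp}/(\eps_{\min}|\br-\br'|)$, and $\eps_{\min}$ may be replaced by the geometric mean of the effective permittivities at the two charges. The only assumption is that $\eps$ is measurable and lies between two positive constants, and $C,c$ are absolute. A relative error $\delta$ in every interaction needs $p=O(\log(\kappa/\delta))$. For a piecewise constant medium the setup is linear in $L$ and depends on the contrast only through $\log^2\kappa$.

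The method has three ingredients.
\begin{itemize}
\item The Green's function is not decomposed. It is expanded in $(p+1)^2$ solid harmonics of the medium, which can be shifted exactly between any two centers. They extend the limiting Funk--Hecke formula of \cite{WZC}. They are three-dimensional relatives of the formal powers of Bers and Gelbart \cite{BG} (see also \cite{KP}), and for $p=1$ they correspond to the special elements of \cite{BCO}.
\item The height of a box is measured in a distance of Agmon type \cite{Agmon}, taken from the Davies--Harrell representation of a one-dimensional Green's function \cite{DH}. In every medium this distance grows by a factor between $1$ and $4$ when the wave number doubles. This keeps the interaction lists bounded.
\item The Sommerfeld integral can be cut off at the wave number of the box, with an error bound that does not involve the contrast. For horizontally separated boxes we use a window, a device applied to Sommerfeld integrals in \cite{CY}.
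\end{itemize}

Section 2 collects the one-dimensional estimates, introduces the solid harmonics and states their convergence in Euclidean balls. Section 3 constructs the FMM and proves the main theorem. Section 4 concludes, and Appendix A contains the proof of convergence in balls.

\section{Multipole and local expansions across interfaces}

Throughout, $\eps:\mathbb R\to[\eps_{\min},\eps_{\max}]$ is measurable, $0<\eps_{\min}\le\eps_{\max}<\infty$, and $\kappa=\eps_{\max}/\eps_{\min}$. For points $\br=(\brho,z)$ and $\br'=(\brho',z')$ we write $\varrho=|\brho-\brho'|$ and $R=|\br-\br'|$. Outside Appendix A, the letters $C,c$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute.

\subsection{The Green's function in the spectral domain}

For $k>0$ the equation
\begin{equation}\label{ode}
(\eps u')'=k^2\eps u
\end{equation}
has positive solutions $u_k^+$ and $u_k^-$ that decay monotonically as $z\to+\infty$ and $z\to-\infty$, respectively. Here $u$ and $\eps u'$ are locally absolutely continuous, which expresses the transmission conditions. We normalize by $\eps\,(u_k^+(u_k^-)'-(u_k^+)'u_k^-)=1$. The decaying solution of $-\nabla\cdot(\eps\nabla G)=\delta(\br-\br')$ is the Sommerfeld integral
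\begin{equation}\label{som}
G(\br,\br')=\frac1{2\pi}\int_0^\infty J_0(k\varrho)\,g_k(z,z')\,k\,dk,\qquad
g_k(z,z')=u_k^+(\max\{z,z'\})\,u_k^-(\min\{z,z'\}).
\end{equation}
The kernel of \cite{WZC} is $\eps(z')G$. Define
\[
\gamma_k(z)=g_k(z,z),\qquad \theta_k=\tfrac12\log(u_k^-/u_k^+),\qquad d_k(z,z')=|\theta_k(z)-\theta_k(z')|.
\]
The normalization gives $\theta_k'=1/(2\eps\gamma_k)>0$, so $d_k$ is an additive distance on the line. In a homogeneous medium $d_k=k|z-z'|$.

Let $X_k(z;z_0)$ and $Y_k(z;z_0)$ be the solutions of \eqref{ode} whose Cauchy data $(u,\eps u')$ at $z_0$ are $(1,0)$ and $(0,1)$. Picard iteration gives, for all complex $k$,
\begin{equation}\label{picard}
X_k=\sum_{j\ge0}k^{2j}V^j1,\qquad Y_k=\sum_{j\ge0}k^{2j}V^jY_0,\qquad
Vf(z)=\int_{z_0}^z\frac1{\eps(t)}\int_{z_0}^t\eps(s)f(s)\,ds\,dt,
\end{equation}
where $Y_0=\int_{z_0}^z\eps^{-1}$. For fixed $z$ the coefficients of each series have one sign. Hence $|X_k|\le X_{|k|}$ and $|Y_k|\le|Y_{|k|}|$, and both bounds are nondecreasing in $|k|$.

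\begin{lemma}\label{lem:1d}
Let $k>0$ and $\lambda\ge1$.
\begin{itemize}
\item[(a)] $(2k\eps_{\max})^{-1}\le\gamma_k\le(2k\eps_{\min})^{-1}$, \ $\lambda^{-2}\gamma_k\le\gamma_{\lambda k}\le\gamma_k$, \ and \ $d_k\le d_{\lambda k}\le\lambda^2d_k$.
\item[(b)] $u_k^\pm=\gamma_k^{1/2}e^{\mp\theta_k}$, \ $|\eps(u_k^\pm)'|\le\gamma_k^{-1/2}e^{\mp\theta_k}$, \ and \ $g_k(z,z')=\sqrt{\gamma_k(z)\gamma_k(z')}\,e^{-d_k(z,z')}$.
\item[(c)] $X_k(z;z')\le\sqrt{\gamma_k(z)/\gamma_k(z')}\,e^{d_k(z,z')}$ \ and \ $|Y_k(z;z')|=2\sqrt{\gamma_k(z)\gamma_k(z')}\,\sinh d_k(z,z')$.
\item[(d)] $(k|z-z'|-1)/3\le d_k(z,z')\le\kappa k|z-z'|$.
\item[(e)] $g_k(z,z')=\int_0^\infty e^{-k^2t}d\nu(t)$ for a positive measure $\nu$ depending on $z,z'$. Thus $g_k$ extends analytically to $|\arg k|<\pi/4$, and there $|g_k(z,z')|\le g_{\sqrt{\Re k^2}}(z,z')$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $g_k(\cdot,z)$ represents evaluation at $z$ in the energy inner product. Therefore
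\begin{equation}\label{var}
\frac1{\gamma_k(z)}=\min\Big\{\int_{\mathbb R}\eps\,(v'^2+k^2v^2):\ v\in H^1(\mathbb R),\ v(z)=1\Big\}.
\end{equation}
For constant $\eps$ the minimum is $2k\eps$. This gives the bounds on $\gamma_k$, and those on $d_k$ follow from $\theta_k'=1/(2\eps\gamma_k)$.

(b) The identities follow from $\gamma_k=u_k^+u_k^-$. The inequality holds because $1/\gamma_k$ is the sum of the two nonnegative numbers $\eps(u_k^-)'/u_k^-$ and $-\eps(u_k^+)'/u_k^+$.

(c) For $z\ge z'$, the ratio $u_k^-(z)/u_k^-(z')$ equals $X_k(z;z')$ plus a nonnegative multiple of $Y_k(z;z')\ge0$. For $z\le z'$ use $u_k^+$ in the same way. The formula for $Y_k$ follows from
\begin{equation}\label{Yid}
Y_k(z;z')=u_k^-(z)u_k^+(z')-u_k^+(z)u_k^-(z').
\end{equation}

(d) The upper bound follows from (a). By (c), \eqref{picard} and the Cauchy--Schwarz inequality,
\[
e^{2d_k(z,z')}\ge X_k(z;z')X_k(z';z)\ge1+k^2\int_{z'}^z\eps\int_{z'}^z\eps^{-1}\ge1+k^2(z-z')^2 .
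\]
So every interval of length $1/k$ has $d_k$-length at least $\frac12\log2>\frac13$. Additivity gives the lower bound.

(e) By the resolvent identity, $(-d/d(k^2))^ng_k$ is $n!$ times the composition of $n+1$ copies of the positive kernel $g_k$ with respect to $\eps\,dz$. So $g_k$ is completely monotone in $k^2$, and Bernstein's theorem applies.
\end{proof}

Write $H=H_0^{(1)}$, so that $J_0=\Re H$ on the positive axis. Hankel's integral (cf.\ \cite[\S7.2]{Watson})
\[
H(w)=\frac{\sqrt2\,e^{\ri(w-\pi/4)}}{\pi\sqrt w}\int_0^\infty e^{-t}t^{-1/2}\Big(1+\frac{\ri t}{2w}\Big)^{-1/2}dt
\]
shows that $H$ is purely imaginary on the positive imaginary axis, and that
\begin{equation}\label{hankel}
|H(w)|\le|w|^{-1/2}e^{-\Im w},\qquad \Im w\ge0 .
\end{equation}
By Lemma \ref{lem:1d}, $|kg_k|\le1/\eps_{\min}$ for $|\arg k|\le\pi/6$. For $\varrho>0$, Jordan's lemma therefore lets us replace $J_0$ by $H$ in \eqref{som}, turn the path to the direction $e^{\ri\pi/6}$, and take the real part. In particular \eqref{som} converges as an improper integral when $z=z'$. Inserting a factor $e^{-sk^2}$ in \eqref{som}, using (e) and letting $s\downarrow0$ gives
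\begin{equation}\label{heat}
G(\br,\br')=\int_0^\infty h_t(\varrho)\,d\nu(t),\qquad h_t(\varrho)=(4\pi t)^{-1}e^{-\varrho^2/4t}.
\end{equation}

\subsection{Solid harmonics of a layered medium}

Fix a center $\br_c=(\brho_c,z_c)$, and let $(b,\varphi)$ be the polar coordinates of $\brho-\brho_c$. We define the solid harmonics $Z_n^m$, $|m|\le n$, by
\begin{equation}\label{gen}
J_m(kb)e^{\ri m\varphi}\big(X_k(z;z_c)+kY_k(z;z_c)\big)=\sum_{n\ge|m|}Z_n^m(\br;\br_c)\,k^n .
\end{equation}
The terms with $n-m$ even come from $X_k$, and those with $n-m$ odd come from $kY_k$. With $\boldsymbol e_\alpha=(\cos\alpha,\sin\alpha)$, the Jacobi--Anger expansion turns \eqref{gen} into
\begin{equation}\label{FH}
e^{\ri k\boldsymbol e_\alpha\cdot(\brho-\brho_c)}(X_k+kY_k)=\sum_{n=0}^\infty\sum_{m=-n}^n\ri^mZ_n^m(\br;\br_c)\,k^ne^{-\ri m\alpha}.
\end{equation}
If $\eps\equiv1$, then $X_k+kY_k=e^{k(z-z_c)}$ and the $Z_n^m$ are multiples of the usual regular solid harmonics. In that case \eqref{FH} is the limiting Funk--Hecke formula of \cite{WZC}, up to a reflection in $z$.

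\begin{proposition}\label{prop:shift}
The functions $Z_n^m(\cdot\,;\br_c)$ with $n\le p$ are a basis of a space $\mathcal H_p$ of dimension $(p+1)^2$ that does not depend on $\br_c$.
\end{proposition}

\begin{proof}
Let $\mathcal H_p$ consist of the solutions of $\nabla\cdot(\eps\nabla u)=0$ of the form $\sum_{i+j\le p}u_{ij}(z)x^iy^j$ in which $u_{ij}$ is constant for $i+j=p$. The equation is the triangular system
\[
(\eps u_{ij}')'=-\eps\big[(i+2)(i+1)u_{i+2,j}+(j+2)(j+1)u_{i,j+2}\big].
\]
So $u$ is determined by its Cauchy data $(u,\eps\partial_zu)$ on any horizontal plane, and these are arbitrary polynomials of degrees at most $p$ and $p-1$. Hence $\dim\mathcal H_p=(p+1)^2$.

The left side of \eqref{gen} is a solution for each $k$, and $X_0=1$, so $Z_n^m\in\mathcal H_n\subset\mathcal H_p$. Up to a nonzero factor, the Cauchy data of $Z_n^m$ at $z_c$ are $(b^ne^{\ri m\varphi},0)$ if $n-m$ is even and $(0,b^{n-1}e^{\ri m\varphi})$ if $n-m$ is odd. These are linearly independent.
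\end{proof}

A local expansion (LE) is an element of $\mathcal H_p$. The multipole expansion (ME) of a set of charges is the vector of moments $M_{nm}=\sum_jQ_j\overline{Z_n^m(\br_j;\br_c)}$, $n\le p$. By Proposition \ref{prop:shift}, a shift of the center of either expansion is a change of basis and causes no error. Its matrix is read off from the Cauchy data at the new center.

The classical expansion of $1/|\br-\br'|$ extends to these harmonics in the following form.

\begin{theorem}\label{thm:ball}
For every medium as above and every $\br'\ne\br_c$ there are coefficients $S_n^m(\br';\br_c)$ such that, whenever $|\br-\br_c|<|\br'-\br_c|$,
\[
\limsup_{p\to\infty}\Big|G(\br,\br')-\sum_{n=0}^p\sum_{m=-n}^nS_n^m(\br';\br_c)Z_n^m(\br;\br_c)\Big|^{1/p}\le\frac{|\br-\br_c|}{|\br'-\br_c|}.
\]
\end{theorem}

Since $G$ is symmetric, this covers both the LE and the ME. The proof is in Appendix A. The value of $p$ at which the rate sets in depends on the medium. The next section gives uniform estimates and does not use Theorem \ref{thm:ball}.

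\section{FMM for 3-D Laplace equation in an arbitrary layered medium}

\subsection{Potential due to embedded charges and the main theorem}

Given charges $Q_j$ at distinct points $\br_1,\dots,\br_N$, $N\ge2$, we seek $\Phi_i=\sum_{j\ne i}G(\br_i,\br_j)Q_j$. The points may lie on interfaces. Let $\Delta$ be their spread, the ratio of the largest to the smallest distance between them.

We define the effective permittivity at height $z$ and scale $R$, and the corresponding Coulomb interaction, by
\[
\eps_*(z,R)=\frac{R}{2\gamma_{1/R}(z)},\qquad W(\br,\br')=\frac1{R\sqrt{\eps_*(z,R)\,\eps_*(z',R)}} .
\]
By \eqref{var}, $\eps_*$ increases with $\eps$ and lies in $[\eps_{\min},\eps_{\max}]$. In a homogeneous medium $\eps_*=\eps$ and $W=4\pi G$.

\begin{theorem}\label{thm:main}
Let $\eps$ be any measurable function of $z$ with $0<\eps_{\min}\le\eps\le\eps_{\max}<\infty$, and let $p=300a$ for an integer $a\ge1$. Algorithm \ref{alg} computes $\widetilde\Phi_i=\sum_{j\ne i}\widetilde G_{ij}Q_j$, and the following hold with absolute constants $C,c>0$.
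\begin{itemize}
\item[(i)] For all $i\ne j$,
\[
|\widetilde G_{ij}-G(\br_i,\br_j)|\le Ce^{-cp}\,W(\br_i,\br_j)\le\frac{Ce^{-cp}}{\eps_{\min}|\br_i-\br_j|}.
\]
The relative error of each entry is at most $C\kappa^2e^{-cp}$.
\item[(ii)] The algorithm uses tables of at most $CNp^2$ numbers, which do not depend on the $Q_j$. Given the tables, it takes at most $CNp^2$ arithmetic operations.
\item[(iii)] If $\eps$ is piecewise constant with $L$ interfaces, given in order, then tables for which (i) and (ii) hold can be built in $C(L+Np^4)\Lambda^2$ operations, where $\Lambda=p+\log(\kappa\Delta)$.
\end{itemize}
Arithmetic is exact. In (iii), evaluating an elementary function or a Bessel function counts as one operation.
\end{theorem}

For fixed $z,z'$ we put $F(k)=k^2\sqrt{\gamma_k(z)\gamma_k(z')}$. By Lemma \ref{lem:1d},
\begin{equation}\label{F}
F(k)\le F(\lambda k)\le\lambda^2F(k)\quad(\lambda\ge1),\qquad g_k=k^{-2}F(k)e^{-d_k},\qquad W=2F(1/R).
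\end{equation}
The statement on relative error follows from the first bound in (i) and the next lemma.

\begin{lemma}\label{lem:lower}
$G(\br,\br')\ge c/(\kappa^2\eps_{\min}R)$.
\end{lemma}

\begin{proof}
Fix $z,z'$ and $R$, and regard $G$ as a function $G(s)$ of the horizontal distance $s$. By \eqref{heat} it is positive and decreasing, so it suffices to bound $G(R)$ from below. Its Gaussian means are
\[
A(t):=\int_{\mathbb R^2}G\,h_t=\frac1{2\pi}\int_0^\infty e^{-tk^2}g_k\,k\,dk\le\frac{C}{\eps_{\min}\sqrt t}.
\]
If $\sqrt t\ge\kappa R$, then $d_k\le1$ for $k\le t^{-1/2}$, and so $A(t)\ge c/(\eps_{\max}\sqrt t)$. On the disc $s\le R$ we have $h_t\le2(R^2/t)h_{R^2}$. Therefore $A(t)\le G(R)+2(R^2/t)A(R^2)$. Take $\sqrt t$ to be a sufficiently large absolute multiple of $\kappa R$.
\end{proof}

\subsection{Boxes adapted to the medium}

We first show that the cubes of an ordinary octree do not admit expansions of uniformly bounded length.

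\begin{proposition}\label{prop:cubes}
For every $n$ there are a layered medium of two materials, $n$ targets in $[0,1]^3$ and $n$ sources in $[3,4]\times[0,1]^2$ with the following property. Every matrix that differs from $(G(\br_i,\br_j'))$ by at most $W(\br_i,\br_j')$ in each entry has rank $n$.
\end{proposition}

\begin{proof}
Let $h=1/(2n)$ and $z_i=2(i-1)h$ for $1\le i\le n$. Take $\eps=\kappa$ on the slabs $[z_i,z_i+h]$ and $\eps=1$ elsewhere, and put $\br_i=(0,0,z_i)$, $\br_j'=(3,0,z_j)$. By the spectral theorem, the matrix $\mathbf g_k=(g_k(z_i,z_j))$ equals $\int(\lambda+k^2)^{-1}d\mu(\lambda)$ for a positive semidefinite matrix measure $\mu$ on $[0,\infty)$. By \eqref{heat}, the interaction matrix is $\mathbf G=\frac1{2\pi}\int\mathrm K_0(3\sqrt\lambda)\,d\mu(\lambda)$, where $\mathrm K_0$ is the modified Bessel function.

The quadratic form of $\mathbf g_k^{-1}$ is the least energy in \eqref{var} with prescribed values at all the $z_i$. Hence $\kappa\mathbf g_k\to k^{-1}\coth(kh)\,\mathbf I$ as $\kappa\to\infty$, and the numbers $\kappa W(\br_i,\br_j')$ are bounded by some $w_n$ depending only on $n$. Comparing integrands gives
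\[
\mu([0,4k^2])\succeq k^2(\mathbf g_k-2\mathbf g_{2k}),\qquad\text{and}\qquad \kappa k^2(\mathbf g_k-2\mathbf g_{2k})\to\frac{k}{\sinh2kh}\,\mathbf I .
\]
For fixed $k\le\frac12$ and large $\kappa$, the least eigenvalue of $\kappa\mathbf G$ therefore exceeds $\mathrm K_0(6k)/(6\pi h)$. Choose $k$ so small that this is larger than $nw_n$.
\end{proof}

Our tree is defined as follows. Level $l$ has the wave number $K_l=2^lK_0$, where $K_0=a/(2\kappa\max|\br_i-\br_j|)$. A box of level $l$ is a half-open product $B=S\times I$ such that
\begin{equation}\label{box}
S\text{ is a square of side }32a/K_l,\qquad I\text{ is an interval of }d_{K_l}\text{-length in }[a,2a).
\end{equation}
By Lemma \ref{lem:1d}(d) there is a box of level $0$ that contains all the charges. By Lemma \ref{lem:1d}(a), an interval of level $l$ has $d_{K_{l+1}}$-length in $[a,8a)$. We cut it into one, two or four pieces of equal $d_{K_{l+1}}$-length in $[a,2a)$, and we cut each square into four. Thus a box has at most $16$ children. A box may contain any number of interfaces.

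Two boxes of one level are \emph{neighbors} if their closures meet. A box has at most $27$ neighbors, itself included, and the parents of neighbors are neighbors. An \emph{interaction pair} is an ordered pair of nonempty boxes that are not neighbors but whose parents are.

By Lemma \ref{lem:1d}(d), points in neighboring boxes of level $l$ satisfy $K_lR\le Ca$. So at some level $l_*=O(1+\log(\kappa\Delta))$ no two charges lie in neighboring boxes, and we stop there. Each ordered pair of distinct charges then belongs to exactly one interaction pair. For points in an interaction pair with wave number $K$, the same bound applied to the parents gives
\begin{equation}\label{KR}
KR\le Ca .
\end{equation}

\subsection{The multipole to local translation}

The next two lemmas cut off the Sommerfeld integral at $k=K$. The first treats vertical separation. The difficulty is that $K$ may be smaller than $1/R$ by an arbitrarily large factor, while $d_k$ hardly grows between these two wave numbers.

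\begin{lemma}\label{lem:vert}
If $d_K(z,z')\ge a$ and $k_1=\max\{K,1/R\}$, then
\[
\Big|\int_K^\infty J_0(k\varrho)\,g_k(z,z')\,k\,dk\Big|\le Ce^{-a/2}F(k_1).
\]
\end{lemma}

\begin{proof}
Write $d(k)=d_k(z,z')$. The functions $F$ and $d$ are nondecreasing and locally Lipschitz, and $d\ge a\ge1$ on $[K,\infty)$. By Lemma \ref{lem:1d}(c), $2k^{-2}F\sinh d=|Y_k(z;z')|$, which is nondecreasing in $k$. Its logarithmic derivative gives
\[
\frac2k\le\frac{F'}F+d'\coth d\le\frac{F'}F+2d'\qquad\text{for a.e. }k\ge K.
\]
Therefore
\[
\int_K^{k_1}g_k\,k\,dk=\int_K^{k_1}Fe^{-d}\,\frac{dk}k\le\int_K^{k_1}\Big(\frac12F'e^{-d}+Fe^{-d}d'\Big)dk\le\frac32e^{-a}F(k_1).
\]

It remains to treat $k\ge k_1$. Suppose first that $\ell:=|z-z'|\ge\varrho$, so that $k_1\ell\ge\frac12$. By Lemma \ref{lem:1d}(d), $d(k)\ge a/2+(k\ell-1)/6$. Since $k^{-2}F(k)$ is nonincreasing,
\[
\int_{k_1}^\infty g_k\,k\,dk\le Ce^{-a/2}\frac{F(k_1)}{k_1^2}\int_0^\infty e^{-k\ell/6}k\,dk\le Ce^{-a/2}F(k_1).
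\]
If instead $\varrho>\ell$, then $k_1\varrho\ge\frac12$. Replace $J_0$ by $H$ and move the path to $k=k_1+te^{\ri\pi/6}$, $t\ge0$. There $\Re k^2\ge k_1^2$, so Lemma \ref{lem:1d}(e) gives $|g_k|\le k_1^{-2}F(k_1)e^{-a}$. By \eqref{hankel} the integral is at most
\[
Ck_1^{-2}F(k_1)e^{-a}\int_0^\infty(k_1+t)e^{-\varrho t/2}dt\le Ce^{-a}F(k_1).\qedhere
\]
\end{proof}

For horizontal separation we use the window
\begin{equation}\label{window}
\chi(k)=e^{-\omega}\sum_{j<a}\frac{\omega^j}{j!}=1-\int_0^\omega\frac{e^{-s}s^{a-1}}{(a-1)!}\,ds,\qquad \omega=\frac{8ak^2}{K^2}.
\end{equation}
It satisfies $0\le\chi\le1$ for real $k$. The two expressions give, respectively,
\begin{equation}\label{chi}
|\chi|\le4^ae^{|\omega|/4-\Re\omega}\quad(k\in\mathbb C),\qquad
|1-\chi|\le\min\{(e|\omega|/a)^a,\,2^a\}\quad(|\arg k|\le\pi/6).
\end{equation}
The next lemma also removes the maximum and minimum from \eqref{som}. This separates source and target even when their ranges of height overlap.

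\begin{lemma}\label{lem:hor}
Suppose that $K\varrho\ge32a$, and that either $z\ge z'$ or $d_K(z,z')\le2a$. Then
\[
\Big|G(\br,\br')-\frac1{2\pi}\int_0^K\chi(k)J_0(k\varrho)\,u_k^+(z)u_k^-(z')\,k\,dk\Big|\le Ce^{-a}F(K).
\]
\end{lemma}

\begin{proof}
By \eqref{Yid}, $u_k^+(z)u_k^-(z')=g_k+y_k$, where $y_k=0$ if $z\ge z'$ and $y_k=Y_k(z';z)$ otherwise. So $2\pi$ times the difference equals $E_1-E_2+E_3$, where
\[
E_1=\int_0^\infty(1-\chi)J_0\,g_k\,k\,dk,\qquad E_2=\int_0^\infty\chi J_0\,y_k\,k\,dk,\qquad E_3=\int_K^\infty\chi J_0\,(g_k+y_k)\,k\,dk .
\]
Put $t=|k|/K$. For $t\ge1$, Lemma \ref{lem:1d}(a)--(c) gives
\begin{equation}\label{ybound}
|y_k|\le K^{-2}F(K)e^{2at^2}\quad(k\in\mathbb C),\qquad 0\le g_k+y_k\le K^{-2}F(K)e^{2at^2}\quad(k>0).
\end{equation}

In $E_1$, replace $J_0$ by $H$ and move the path to $\arg k=\pi/6$. On this ray, Lemma \ref{lem:1d}(e), \eqref{F} and \eqref{hankel} give
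\[
|g_k\,k\,dk|\le2F(K)\max\{t^{-1},t\}\,dt,\qquad |H(k\varrho)|\le t^{-1/2}e^{-16at}.
\]
For $t\le\frac18$ we have $|1-\chi|\le(e/8)^a(8t)^{2a}\le64e^{-a}t^2$. For $t\ge\frac18$ we have $|1-\chi|\le2^a$, and this part contributes at most $C2^ae^{-2a}F(K)$. Hence $|E_1|\le Ce^{-a}F(K)$.

In $E_2$, the function $\chi y_k$ is entire and real on both axes. It has Gaussian decay in the sector $0\le\arg k\le\pi/6$, because $y_k$ is of exponential type by Lemma \ref{lem:1d}(c),(d). Replace $J_0$ by $H$. Move the path to the segment from $0$ to $\ri K$, followed by the circular arc to $Ke^{\ri\pi/6}$ and then the ray $\arg k=\pi/6$. The segment contributes a purely imaginary number, so it drops out. By \eqref{hankel}, \eqref{chi} and \eqref{ybound},
\[
|\chi\,y_k\,H(k\varrho)|\le K^{-2}F(K)\times
\begin{cases}4^ae^{10a+2a-16a}&\text{on the arc},\\ 4^ae^{-16at}&\text{on the ray}.\end{cases}
\]
Hence $|E_2|\le Ce^{-a}F(K)$.

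In $E_3$ we have $\chi\le4^ae^{-6at^2}$. So $|E_3|\le4^aF(K)\int_1^\infty e^{-4at^2}t\,dt\le Ce^{-a}F(K)$.
\end{proof}

Now let $B=S\times I$ and $B'=S'\times I'$ be an interaction pair with wave number $K$. Assume that $I$ equals $I'$ or lies above it; in the other case we exchange the boxes and use the symmetry of $G$. If $S$ and $S'$ do not touch, let $\chi$ be the window \eqref{window}. If they touch, let $\chi=1$.

Take any centers $\br_c\in B$ and $\br_c'\in B'$, and let $(\varrho_0,\varphi_0)$ be the polar coordinates of $\brho_c-\brho_c'$. Put $\sigma_j^\pm=u_k^\pm$ for even $j$ and $\sigma_j^\pm=\eps(u_k^\pm)'/k$ for odd $j$. The multipole to local (M2L) translation matrix is
\begin{equation}\label{m2l}
T_{nm,n'm'}=\frac{e^{\ri(m'-m)\varphi_0}}{2\pi}\int_0^K\chi(k)J_{m'-m}(k\varrho_0)\,\sigma^+_{n-m}(z_c)\,\sigma^-_{n'-m'}(z_c')\,k^{n+n'+1}dk .
\end{equation}

\begin{proposition}\label{prop:m2l}
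For $\br\in B$ and $\br'\in B'$, the sum
\[
\widetilde G(\br,\br')=\sum_{n,n'\le p}\ \sum_{m,m'}Z_n^m(\br;\br_c)\,T_{nm,n'm'}\,\overline{Z_{n'}^{m'}(\br';\br_c')}
\]
satisfies $|G-\widetilde G|\le Ca^2e^{-a/2}\,W(\br,\br')$.
\end{proposition}

\begin{proof}
Let $k_1=\max\{K,1/R\}$. By \eqref{F} and \eqref{KR}, $F(K)\le F(k_1)\le Ca^2W$. If the squares do not touch, Lemma \ref{lem:hor} applies, since $z<z'$ is possible only when $I=I'$. If they touch, a whole interval of this level lies between $I'$ and $I$, and Lemma \ref{lem:vert} applies. In both cases $G$ is within $Ca^2e^{-a/2}W$ of
\begin{equation}\label{cut}
\frac1{2\pi}\int_0^K\chi(k)J_0(k\varrho)\,u_k^+(z)u_k^-(z')\,k\,dk .
\end{equation}

Fix $0<k\le K$ and define entire functions of $\tau$ and $\tau'$ by
\begin{gather*}
v^+(\tau)=\sigma_0^+(z_c)X_{\tau k}(z;z_c)+\sigma_1^+(z_c)\,\tau kY_{\tau k}(z;z_c),\\
v^-(\tau')=\sigma_0^-(z_c')X_{\tau'k}(z';z_c')+\sigma_1^-(z_c')\,\tau'kY_{\tau'k}(z';z_c'),\\
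\Psi_k(\tau,\tau')=\frac{v^+(\tau)v^-(\tau')}{2\pi}\int_0^{2\pi}e^{\ri k\boldsymbol e_\alpha\cdot[\brho_c-\brho_c'+\tau(\brho-\brho_c)-\tau'(\brho'-\brho_c')]}d\alpha .
\end{gather*}
Then $\Psi_k(1,1)=J_0(k\varrho)u_k^+(z)u_k^-(z')$. Let $\Psi_k^{(p)}$ be the sum of the Taylor coefficients of $\tau^n\tau'^{n'}$ over $n,n'\le p$. By \eqref{FH} and its complex conjugate, $\widetilde G=\frac1{2\pi}\int_0^K\chi\Psi_k^{(p)}k\,dk$.

We estimate $\Psi_k$ on the torus $|\tau|=|\tau'|=2K/k$. By Lemma \ref{lem:1d}(b),(c) and the inequalities $\gamma_{2K}\le\gamma_k\le(2K/k)^2\gamma_{2K}$,
\[
|v^+|\le e^{-\theta_k(z_c)}\Big(\gamma_k(z_c)^{1/2}X_{2K}+\frac{2K}k\gamma_k(z_c)^{-1/2}|Y_{2K}|\Big)
\le\frac{4K}k\,\gamma_{2K}(z)^{1/2}\,e^{-\theta_k(z_c)+d_{2K}(z,z_c)} .
\]
The values of $\gamma$ at the center have cancelled, which is why the contrast does not enter. The same bound holds for $v^-$, with $z',z_c'$ in place of $z,z_c$ and $+\theta_k$ in place of $-\theta_k$.

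By \eqref{box}, each of the two distances $d_{2K}$ is at most $8a$, and $\theta_k(z_c')-\theta_k(z_c)\le2a$. The exponential in $\Psi_k$ has modulus at most $e^{128\sqrt2\,a}\le e^{182a}$. Hence $|\Psi_k|\le16k^{-2}F(K)e^{200a}$ on the torus. Since $k/2K\le\frac12$, Cauchy's inequalities give
\begin{equation}\label{trunc}
k\,|\Psi_k(1,1)-\Psi_k^{(p)}|\le C\,\frac{F(K)}k\,e^{200a}\Big(\frac k{2K}\Big)^{p+1}\le Ce^{-a}\,\frac{F(K)}K ,
\end{equation}
where we used $p=300a$. Integration over $(0,K)$ completes the proof.
\end{proof}

\subsection{Fast multipole algorithm}

Linear cost for arbitrary point sets is known in free space (cf.\ \cite{CK,NKLW}). Our boxes need not shrink vertically from one level to the next, so we give a count that uses only the bounds $16$ and $27$.

Let $P=(p+1)^2$, let $n(B)$ be the number of charges in $B$, and put $w(B)=\min\{n(B),P\}$. A nonempty box is \emph{heavy} if $n(B)>P$ and \emph{light} otherwise. A box with a heavy child takes the center of one such child. Every other box takes one of its charges as center.

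A heavy box carries an ME and an LE. A light box uses its charge strengths and its potentials instead; we number the charges so that each box is a range of indices. For each interaction pair we store a matrix $T_{BB'}$ of size $w(B)\times w(B')$. It is the matrix \eqref{m2l}, multiplied on the left by $(Z_n^m(\br_i;\br_c))$ if $B$ is light, and on the right by $(\overline{Z_{n'}^{m'}(\br_j;\br_c')})$ if $B'$ is light. We also store the shift matrices and, for each charge, the harmonics about the center of the smallest heavy box that contains it.

\begin{algorithm}[ht]
\caption{FMM in an arbitrary layered medium}\label{alg}
\begin{algorithmic}
\State Set all LEs and potentials to zero.
\State {\bf Upward pass:}
\For{each heavy box $B$, from fine to coarse}
\State add the shifted MEs of its heavy children and the moments of the charges in its light children.
\EndFor
\State {\bf Translations:}
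\For{each interaction pair $(B,B')$}
\State apply $T_{BB'}$ to the ME or the charges of $B'$, and add the result to the LE or the potentials of $B$.
\EndFor
\State {\bf Downward pass:}
\For{each heavy box $B$, from coarse to fine}
\State add its shifted LE to the LEs of its heavy children;
\State add the values of its LE to the potentials in its light children.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:count}
For any integer $P\ge1$, the sum of $w(B)w(B')$ over all interaction pairs is at most $865NP$.
\end{lemma}

\begin{proof}
Let $\mathcal I_l$ and $\mathcal N_l$ be the sums of $w(B)w(B')$ over the interaction pairs and over the ordered pairs of neighbors of level $l$. For a box $A$, let $\hat w(A)\le16P$ be the sum of $w$ over its children, and put $e(A)=\hat w(A)-w(A)\ge0$. Summing over ordered pairs of neighbors $A,A'$ of level $l-1$,
\[
\mathcal I_l+\mathcal N_l=\sum_{A,A'}\hat w(A)\hat w(A')\le\mathcal N_{l-1}+16P\sum_{A,A'}\big(e(A)+e(A')\big)\le\mathcal N_{l-1}+864P\sum_Ae(A).
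\]
Now sum over $1\le l\le l_*$. The sum of all the $e(A)$ telescopes to at most $N$, and $\mathcal N_0\le NP$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (i) and (ii)]
The shifts are exact, and each pair of charges lies in exactly one interaction pair. So $\widetilde G_{ij}$ is the approximation of Proposition \ref{prop:m2l} for that pair. With Lemma \ref{lem:lower} this proves (i).

By Lemma \ref{lem:count} the translations cost $O(NP)$. In the two passes, identify a heavy box that has only one nonempty child with that child. The two have the same charges and center, so they can share one ME and one LE. Fewer than $2N$ boxes remain, and copying or adding expansions costs $O(P)$ for each.

The heavy boxes without heavy children are disjoint, so there are fewer than $N/P$ of them. Consequently fewer than $N/P$ heavy boxes have a center different from that of their parent. Only these need a shift, at $O(P^2)$ each. Finally, each charge enters at most one ME directly and is the target of at most one evaluation of an LE, at $O(P)$ each. The total is $O(NP)$, and the same count bounds the tables.
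\end{proof}

\subsection{Computation of the Sommerfeld-type integrals and the tables}

\begin{proof}[Proof of Theorem \ref{thm:main}, (iii)]
We replace the integral in \eqref{m2l} by Fej\'er's rule with $D$ nodes on each of the intervals $[2^{-j-1}K,2^{-j}K]$, $0\le j<D$. This rule has explicit positive weights and is exact for polynomials of degree less than $D$ (cf.\ \cite{DR}). The estimate \eqref{trunc} holds at every node, and the weights sum to less than $K$. It is therefore enough to bound the error of the rule applied to \eqref{cut}.

The integrand of \eqref{cut} is $\chi J_0(k\varrho)(g_k+y_k)k$, with $y_k$ as in Lemma \ref{lem:hor}. It is analytic in the sector $|\arg k|\le\pi/6$, $0<|k|\le2K$. By Lemma \ref{lem:1d}, \eqref{KR} and \eqref{chi}, it is bounded there by
\[
e^{Ca}/\eps_{\min}\le2\kappa e^{Ca}F(K)/K .
\]
For each of our intervals, the sector contains the concentric disc whose radius is $7/5$ of the half-length. Comparison with the Taylor polynomial at the midpoint bounds the total error by $C\kappa e^{Ca}(5/7)^DF(K)$, and this includes the omitted interval $(0,2^{-D}K)$. For a suitable $D=O(p+\log\kappa)$ the error is at most $e^{-a}F(K)$. So Proposition \ref{prop:m2l} remains valid.

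We now count operations. Sorting the charges by height costs $O(N\log N)$, which is $O(N\Lambda)$ because $N\le C\Delta^3$.

\emph{Sweeps and tree.} For one value of $k$, two sweeps with $2\times2$ transfer matrices give $u_k^\pm$ and $\eps(u_k^\pm)'$ at all interfaces and at $O(N)$ ordered heights, in $O(N+L)$ operations. Inside a layer, the equation $\theta_k(z)=\text{const}$ is linear in $e^{2kz}$. So the nonempty boxes of a level and their neighbors are found from those of the previous level in $O(N+L)$ operations. The levels share their dyadic intervals, so there are $O((l_*+D)D)=O(\Lambda^2)$ distinct quadrature nodes. All centers are charges. This part costs $O((N+L)\Lambda^2)$.

\emph{Harmonics and shifts.} Regard the transfer matrices as power series in $k$, truncated after degree $p$. Their cumulative products from the lowest charge cost $O((N+L)p^2)$. They have determinant one, so the matrix between any two charges, whose entries are $X_k,Y_k,\eps X_k',\eps Y_k'$, costs a further $O(p^2)$. By \eqref{gen}, the harmonics for one charge and one center then cost $O(p^3)$. By Lemma \ref{lem:count} we need them $O(NP)$ times. Each of the fewer than $N/P$ shift matrices requires re-expanding $2P$ polynomials of degree at most $p$ in two variables, at a cost of $O(p^6)$. This part costs $O(Lp^2+Np^5)$.

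\emph{Translations.} Lemma \ref{lem:count} with $P=1$ shows that there are $O(N)$ interaction pairs. The integral in \eqref{m2l} depends only on $n+n'$, $m'-m$ and the parities of $n-m$ and $n'-m'$. So one pair needs $O(p^2D^2)$ operations for $T$, and $O(p^6)$ more for $T_{BB'}$.

Since $p\le\Lambda$ and $D=O(\Lambda)$, the total is $O((L+Np^4)\Lambda^2)$.
\end{proof}

\section{Conclusion}

We have shown that, after a setup, the interactions of $N$ charges in any planar layered medium with permittivity between two positive constants can be evaluated in $O(Np^2)$ operations, with error $O(e^{-cp})$ relative to the effective Coulomb interaction $W$. This is the order of the classic FMM in free space, and the constants depend neither on the medium nor on the positions of the charges. The number of interfaces affects only the setup. The contrast enters through its logarithm, in the setup and in the choice of $p$ when a relative error in $G$ itself is required.

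The numerical constants, in particular $p=300a$, were chosen to keep the proofs short and are too large for direct use. We have not implemented the method or analyzed rounding errors. Natural next steps are to tune the box sizes and the window, and to reduce the power of $p$ in the setup.

\appendix
\section{Convergence of the expansions in Euclidean balls}

We prove Theorem \ref{thm:ball}. Take $\br_c=0$, put $R'=|\br'|$, and fix a small $\eta>0$. Here $C$ may depend on $\eps$, $\br'$ and $\eta$. If $u$ solves \eqref{ode} with complex $k\neq0$ and $v=\eps u'/k$, then $u'=kv/\eps$ and $v'=k\eps u$.

\emph{Step 1: growth of $X_k$ and $Y_k$.} We claim that
\begin{equation}\label{type}
|X_k(z;0)|+|Y_k(z;0)|\le Ce^{|\Re k||z|+\eta|k|},\qquad k\in\mathbb C,\ |z|\le R'.
\end{equation}
This is a form of the Krein--de Branges bound on exponential type (cf.\ \cite{dB}), and we include the short proof. By mollification, choose a smooth positive $\tilde\eps$ such that $\lambda=\tilde\eps/\eps$ satisfies $\int_{-R'}^{R'}(|\lambda-1|+|\lambda^{-1}-1|)\le2\eta$. For $E=\tilde\eps|u|^2+|v|^2/\tilde\eps$ we have
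\[
|E'|\le\Big(\frac{|\tilde\eps'|}{\tilde\eps}+|k\lambda+\bar k\lambda^{-1}|\Big)E
\le\Big(\frac{|\tilde\eps'|}{\tilde\eps}+2|\Re k|+|k|\big(|\lambda-1|+|\lambda^{-1}-1|\big)\Big)E .
\]
Gronwall's inequality gives \eqref{type} for $|k|\ge1$. The case $|k|\le1$ follows from \eqref{picard}.

\emph{Step 2: size of the harmonics.} Put $\zeta=x+\ri y$ and $\tilde\zeta=x-\ri y$. For complex $\xi,\tilde\xi$ and $k^2=-4\xi\tilde\xi$, define $U^0_{jl}$ and $U^1_{jl}$ by
\[
e^{\xi\zeta+\tilde\xi\tilde\zeta}\,\big(X_k,\;Y_k\big)=\sum_{j,l\ge0}\frac{\xi^j\tilde\xi^l}{j!\,l!}\,\big(U^0_{jl},\;U^1_{jl}\big).
\]
These are the solutions, polynomial in $x,y$, with Cauchy data $(\zeta^j\tilde\zeta^l,0)$ and $(0,\zeta^j\tilde\zeta^l)$ at $z=0$. So they are multiples of $Z_{j+l}^{j-l}$ and $Z_{j+l+1}^{j-l}$. For real $x,y$ we have
\[
\Re(\xi\zeta+\tilde\xi\tilde\zeta)\le\big|\xi+\overline{\tilde\xi}\big|\,|\brho|,\qquad
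\big|\xi+\overline{\tilde\xi}\big|^2+(\Re k)^2=(|\xi|+|\tilde\xi|)^2,\qquad |k|\le|\xi|+|\tilde\xi| .
\]
By \eqref{type} and the Cauchy--Schwarz inequality, the generating functions are bounded by $C\exp((|\br|+\eta)(|\xi|+|\tilde\xi|))$. If $\zeta$ and $\tilde\zeta$ are moved by complex amounts of modulus at most $\eta$, the bound holds with $2\eta$ in place of $\eta$. Cauchy's inequalities and Stirling's formula give, in this complex neighborhood of a real point $\br$ with $|\br|<R'$,
\begin{equation}\label{size}
|U^0_{jl}|+|U^1_{jl}|\le C(j+l+1)(|\br|+2\eta)^{j+l}.
\end{equation}

\emph{Step 3: decay of $g_k$.} For $\Re k>0$, the Lax--Milgram lemma defines $u=g_k(\cdot,z')\in H^1(\mathbb R)$, analytic in $k$. Let $\Pi=\Re(u\bar v)$. Away from $z'$,
\[
\Pi'=\Re k\,\big(\eps|u|^2+|v|^2/\eps\big)\ge2\Re k\,|\Pi| .
\]
Since $\Pi$ vanishes at $\pm\infty$, it is nonnegative below $z'$ and nonpositive above. Its jump at $z'$ has modulus at most $|u(z')/k|$. Hence $|\Pi(z)|\le|u(z')/k|\,e^{-2\Re k|z-z'|}$.

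Also $|(|u|^2+|v|^2)'|\le C|k|\Pi'/\Re k$. Integrating from $z$ to infinity, away from $z'$, gives
\[
|u(z)|^2+|v(z)|^2\le C|u(z')|\,e^{-2\Re k|z-z'|}/\Re k .
\]
Letting $z\to z'$ shows that $|u(z')|\le C/\Re k$. Therefore
\begin{equation}\label{decay}
|g_k(z,z')|+|k|^{-1}|\eps\partial_zg_k(z,z')|\le Ce^{-\Re k|z-z'|}/\Re k .
\end{equation}

\emph{Step 4: the Cauchy data of $G$.} Regard $G$ and $\eps\partial_zG$ as functions of $q=\varrho^2$ and $z$. By \eqref{decay}, their Sommerfeld integrals converge for $|\Im\sqrt q|<|z-z'|$. Next write $2J_0=H_0^{(1)}+H_0^{(2)}$ in \eqref{som} and turn the two paths to $\arg k=\pm\beta$, with any $0<\beta<\pi/2$. The resulting integrals, and those for $\eps\partial_zG$, converge for $|\arg\sqrt q|<\beta$ and all $z$. (For $q>0$ the flux is continuous across $z=z'$, since $G$ solves the homogeneous equation there.) Thus both functions are holomorphic in $q$ outside $(-\infty,-(z-z')^2]$, with bounds that are locally uniform in $(q,z)$.

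Rotate the axes so that $\brho'=(b,0)$ with $b\ge0$. Then $q=(\zeta-b)(\tilde\zeta-b)$. Suppose that $q=-t^2$ with $t\ge|z'|$. If $t=0$, then $\zeta$ or $\tilde\zeta$ equals $b=R'$. Otherwise write $\zeta=b+t\mu e^{\ri\psi}$ and $\tilde\zeta=b-t\mu^{-1}e^{-\ri\psi}$ with $\mu>0$. Then
\[
\mu^{-1}|\zeta|^2+\mu|\tilde\zeta|^2=(\mu^{-1}+\mu)(b^2+t^2).
\]
In both cases $\max\{|\zeta|,|\tilde\zeta|\}\ge R'$. So the Cauchy data $f^0=G$ and $f^1=\eps\partial_zG$ on $z=0$ are holomorphic in the bidisc $|\zeta|,|\tilde\zeta|<R'$. Their Taylor coefficients satisfy $|f^0_{jl}|+|f^1_{jl}|\le C(R'-\eta)^{-j-l}$.

By \eqref{size}, and since $\eta$ is arbitrary, the series $U=\sum_{j,l}(f^0_{jl}U^0_{jl}+f^1_{jl}U^1_{jl})$ converges in the ball $|\br|<R'$ at the rate stated in the theorem. Its sum is analytic in $\brho$, with locally uniform bounds.

\emph{Step 5: identification of the sum.} In the ball, both $G$ and $U$ satisfy $u=f^0+Y_0f^1-V\nabla_{\brho}^2u$, with $V$ based at $0$. So their difference satisfies $\Theta=-V\nabla_{\brho}^2\Theta$. Suppose that $\Theta$ vanishes at all heights between $0$ and $z_0$, where $|z_0|<R'$; this is true for $z_0=0$. Then $V$ may be based at $z_0$. Near the point $(0,0,z_0)$, iteration and Cauchy's inequalities in $\brho$ give
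\[
|\Theta|=|(V\nabla_{\brho}^2)^j\Theta|\le\frac{\kappa^j|z-z_0|^{2j}}{(2j)!}\,C_0^{2j+1}(2j)!
\]
with $C_0$ independent of $j$. This tends to $0$ when $|z-z_0|$ is small. By analyticity in $\brho$, the function $\Theta$ vanishes on all horizontal sections of the ball with heights near $z_0$. The set of such $z_0$ is therefore open, and it is closed in $(-R',R')$ by continuity. Hence $U=G$ in the ball. \qed

\end{document}
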